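\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{A short derivation of the resolution thresholds of agony}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agony measures how far a ranking of the nodes of a directed network is from
a perfect hierarchy. Letizia, Barucca and Lillo showed that it has a
resolution limit: in their Ranked Stochastic Block Model they located the
noise levels at which merged or inverted rankings overtake the planted one.
We give a short proof of their theorem, which uses no calculus and never
computes the agony of a split ranking. Direct and inverted rankings have
scores of one and the same form, and the optimisation follows from a
one-line identity. A second short argument gives the exact noise level up to
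which the planted ranking minimises the expected agony among all rankings.
\end{abstract}

\section{Introduction}

In many social, biological and economic networks the nodes can be arranged in
levels so that most links point upwards. One way to recover the levels is to
charge each link that fails to do so, and to minimise the total charge. The
linear charge, called agony, is due to Gupte et al.\ \cite{gupte}, who related
its minimisation to Eulerian subgraphs. Tatti developed this duality into
faster algorithms and extended it to weighted graphs \cite{tatti14,tatti17}.

A score of this kind may overlook small classes, as modularity does in
community detection \cite{fortunato}. Letizia, Barucca and Lillo \cite{lbl}
established such a limit for agony. They planted a ranking in a stochastic
block model and compared it with its uniform mergings, splittings and
inversions. Their main result \cite[Proposition~1]{lbl} identifies the best
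of these alternatives at every noise level, for two types of hierarchy.%
\footnote{The same paper has separate propositions on constant and quadratic
penalties, which we do not discuss.}

The only proof we know of is the original one. It starts from four
expressions for the expected agony, one for each combination of merging or
splitting with direct or inverted order. It then differentiates with respect
to the logarithm of the class size, classifies the critical points, and
treats the boundary cases for each order and each hierarchy. The exclusion of
split rankings is left to the reader.

Our proof has three steps. An averaging inequality removes all split
rankings at once. A single count shows that a merged ranking with $K$
classes, in either order, has a score of the form $(K-1)(\alpha/K-\beta)$.
Finally, the difference of two values of this function factorises, and the
thresholds can be read off the factors. The model, the values of the scores
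and the thresholds all belong to \cite{lbl}; our contribution is the
argument, which takes no result from there. We also find the exact threshold
against \emph{all} rankings, at the level of expected agony. For this we write
down an explicit certificate for the duality of \cite{gupte,tatti17}.

Sections~\ref{sec:agony} and~\ref{sec:model} recall agony and the model.
Section~\ref{sec:opt} describes the competing rankings and states the two
results, and Section~\ref{sec:concl} concludes. Complete proofs are in
Appendix~\ref{ap}.

\section{Agony}\label{sec:agony}

Consider a directed graph $G=(V,E)$ with $N$ nodes and $m$ links. A
\emph{ranking} is a map $r:V\to\mathbb{Z}$, and its level sets are its
\emph{classes}. Its agony and its \emph{hierarchy} are
\[
A(G,r)=\sum_{(u,v)\in E}\max\{0,\,r(u)-r(v)+1\}\,,\qquad
h(G,r)=1-\frac{A(G,r)}{m}\,.
\]
These are $A_1$ and $h_1$ in \cite{lbl}. The ranking with a single class has
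agony $m$, and it is convenient to count what $r$ saves in comparison:
\begin{equation}\label{eq:gain}
m-A(G,r)=\sum_{(u,v)\in E}\min\{1,\,r(v)-r(u)\}\,.
\end{equation}
We call the summand the \emph{gain} of the pair $(u,v)$. A link gains $1$ if
it goes up, $0$ if it stays within a class, and $-k$ if it goes down by $k$
levels.

\section{Ranked Stochastic Block Model}\label{sec:model}

In the model RSBM$(p,q,s,R)$ of \cite{lbl} the nodes form $R\geq3$ classes
$\C_1,\dots,\C_R$, each of size $n=N/R$. The \emph{planted ranking} gives rank
$i$ to $\C_i$. Each ordered pair $(u,v)\in\C_i\times\C_j$, with $u=v$ allowed,
is a link independently with probability
\[
c_{uv}=\begin{cases}s& j\leq i\,,\\ p& j=i+1\,,\\ q& j>i+1\,.\end{cases}
\]
Links with $j\leq i$ must not outnumber the others in expectation, that is,
\[
s\leq s_{\max}=\frac{(R-1)\bigl(2p+(R-2)q\bigr)}{R(R+1)}\,.
\]
The hierarchy is \emph{twitter-like} if $p\geq q>s$, and \emph{military-like}
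if $q=0<p$.

Rankings are compared through the \emph{first order estimate}
$\bar h(r)=1-\E[A(G,r)]/\E[m]$. By \eqref{eq:gain},
\begin{equation}\label{eq:score}
\bar h(r)=\lambda\,g(r)\,,\qquad
g(r)=\frac{6}{N^2}\sum_{u,v}c_{uv}\min\{1,\,r(v)-r(u)\}\,,\qquad
\lambda=\frac{N^2}{6\,\E[m]}\,.
\end{equation}
The factor $\lambda>0$ does not depend on $r$, so it is enough to maximise the
\emph{score} $g$.

\section{Optimal hierarchies in RSBM}\label{sec:opt}

\subsection{Merged, split and inverted rankings}

The alternatives of \cite{lbl} start from the planted classes, in either the
\emph{direct} or the \emph{inverted} order. One then \emph{splits} every class
into $t$ equal parts with consecutive ranks, or \emph{merges} consecutive
classes into $K$ equal blocks.

Splitting turns out never to raise the score. For merging, put
$\delta=6(p-q)/R^2$. We shall see that the direct and the inverted scores are
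\begin{equation}\label{eq:gpm}
g_+(K)=(K-1)\Bigl(\frac{3q-s}{K}-(s-\delta)\Bigr)\,,\qquad
g_-(K)=(K-1)\Bigl(\frac{3s-q}{K}-(q+\delta)\Bigr)\,.
\end{equation}
We write $\bar h_\pm=\lambda g_\pm$, so that the planted ranking has estimate
$\bar h_+(R)$.

The optimum $\bar h^*$ over these alternatives has the same meaning as in
\cite{lbl}. The expressions \eqref{eq:gpm} are exact when $K$ divides $R$, and
serve as an interpolation otherwise. In the two cases below that involve a
square root, $K$ is relaxed to a real number in $[1,R]$. In the other four it
ranges over the integers $1,\dots,R$. In all six, both orders and all
splittings compete.

\begin{proposition}[Letizia, Barucca and Lillo]\label{prop:main}
For the twitter-like hierarchy,
\[
\bar h^*=\begin{cases}
\bar h_+(R)& s\leq s_m\,,\\
\bar h_+(K^*)& s_m<s<s_2\,,\\
\bar h_+(2)& s\geq s_2\,,
\end{cases}
\]
where
\[
s_m=\frac{6(R-1)p-3(R-2)q}{R^3-R^2+R}\,,\quad
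s_2=\frac37\,\frac{(R^2-12)q+12p}{R^2}\,,\quad
K^*=R\sqrt{\frac{3q-s}{R^2s+6(q-p)}}\,.
\]
For the military-like hierarchy,
\[
\bar h^*=\begin{cases}
\bar h_+(R)& s\leq s_i\,,\\
\bar h_-(2)& s_i<s\leq s_3^i\,,\\
\bar h_-(K^{i,*})& s>s_3^i\,,
\end{cases}
\]
where
\[
s_i=\frac{12p}{2R^2+3R-2}\,,\quad s_3^i=\frac{12p}{R^2}\,,\quad
K^{i,*}=R\sqrt{\frac{s}{2p}}\,.
\]
\end{proposition}

The proof is in Appendix~\ref{ap:main}. To recover the notation of
\cite{lbl}, set $R=2^a$ and $K=2^{a-b}$; then $K^*$ and $K^{i,*}$ correspond
to $b^*$ and $b^{i,*}$.\footnote{We have corrected two misprints in the arXiv
statement, in agreement with its appendix. The two-class ranking is $b=a-1$
rather than $b=2$, and the range printed as $s_i<s_3^i$ is $s_i<s\leq s_3^i$.}

\subsection{Arbitrary rankings}

Proposition~\ref{prop:main} does not say when the planted ranking is a global
optimum. A natural competitor merges only $\C_k$ and $\C_{k+1}$. It pays for
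the upward links between these two classes, but it shortens every downward
link across their common boundary. This one test is decisive.

\begin{proposition}\label{prop:global}
In any RSBM$(p,q,s,R)$, the planted ranking minimises $\E[A(G,r)]$ over all
rankings $r$ if and only if
\[
s\leq s_c=\frac{p}{\lfloor R^2/4\rfloor}\,.
\]
\end{proposition}

The proof, in Appendix~\ref{ap:global}, is independent of the previous one.
For $p=1/2$ and $R=32$, the values simulated in \cite{lbl}, we get
$s_c\approx0.00195$ whatever $q$ is. If $q=0$, this lies below
$s_i\approx0.00280$, which is consistent with the departure from the planted
ranking reported there at $s=0.002$. If $q=p$, it lies above
$s_m\approx0.00151$. There is no contradiction, because $s_m$ marks the
crossing with the interpolated value $g_+(R-1)$. It does show that $s_m$ is
not in general an upper bound for $s_c$, and that the interpolation is part
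of the meaning of Proposition~\ref{prop:main}.

\section{Conclusion}\label{sec:concl}

The resolution thresholds of \cite{lbl} rest on two facts: the gain of a link
is a concave function of the rank difference, and uniform mergings have
scores of the form $(K-1)(\alpha/K-\beta)$. When every ranking is allowed to
compete, the threshold keeps the order $R^{-2}$ and is asymptotic to $4p/R^2$.
Both propositions concern expected agony. The minimisers for a single sparse
realisation would require a separate analysis.

\appendix
\section{Detailed proofs}\label{ap}

\subsection{Proof of Proposition \ref{prop:main}}\label{ap:main}

\paragraph{Splitting.}
Let $\rho$ be the planted ranking or its inversion, and let $r$ split each
class of $\rho$ into $t$ equal parts. On a set $\C_i\times\C_j$ the
probability $c_{uv}$ is constant, $\rho(v)-\rho(u)$ is a constant integer $k$,
and $r(v)-r(u)$ has mean $tk$. The mean gain under $r$ is therefore at most
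\[
\min\{1,tk\}\leq\min\{1,k\}\,,
\]
which is the gain under $\rho$. Hence $g(r)\leq g(\rho)$, and split rankings
can be discarded.\footnote{In \cite{lbl} inverted splittings are said to be
worse than the \emph{planted} ranking. This can fail: for $R=32$, $t=2$,
$q=0$ the two expected agonies are $(93p+32s)n^2$ and $5984\,sn^2$, and the
first is smaller at $p=1/2$, $s=0.01$. Comparing with $\rho$ avoids the
problem.}

\paragraph{Merging.}
Take $K$ blocks in the direct order. Links within a block gain nothing. There
are $K-k$ pairs of blocks at distance $k$, and if $p=q$ each pair has expected
gain $(N/K)^2(q-ks)$. For general $p$, each of the $K-1$ boundaries between
blocks adds $n^2(p-q)$. Thus
\[
g_+(K)=\frac{6}{K^2}\sum_{k=1}^{K-1}(K-k)(q-ks)+(K-1)\delta
=(K-1)\Bigl(\frac{3q-(K+1)s}{K}+\delta\Bigr)\,.
\]
Inverting the order exchanges $q$ and $s$ in the sum and changes the sign of
the boundary term. This proves \eqref{eq:gpm}.

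\paragraph{Comparison.}
Both scores have the form $F(K)=(K-1)(\alpha/K-\beta)$, and
\begin{equation}\label{eq:key}
F(K)-F(L)=(K-L)\Bigl(\frac{\alpha}{KL}-\beta\Bigr)\,.
\end{equation}
Let $\alpha\geq0$. Taking in turn $L=R$, $L=2$ and $L=\sqrt{\alpha/\beta}$, we
obtain the following.
\begin{itemize}
\item[(a)] If $\alpha\geq R(R-1)\beta$, then $F(K)\leq F(R)$ for
$1\leq K\leq R-1$.
\item[(b)] If $\alpha\leq6\beta$, then $F(K)\leq F(2)$ for $K\geq3$.
\item[(c)] If $\alpha,\beta>0$, then $F(K)\leq F(\sqrt{\alpha/\beta})$ for all
$K>0$, since \eqref{eq:key} equals $-\beta(K-L)^2/K$.
\end{itemize}
It remains to insert the parameters.

\medskip\noindent\emph{Twitter-like hierarchy.}
Since $q>s$ and $\delta\geq0$, a termwise comparison in \eqref{eq:gpm} gives
$g_-(K)\leq g_+(K)$ for all $K\geq1$. So we maximise $g_+$, for which
$\alpha=3q-s>0$ and $\beta=s-\delta$. The value $K=1$ is excluded by
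$g_+(2)=\frac32(q-s)+\delta>0=g_+(1)$. Solved for $s$, the hypotheses of (a)
and (b) read
\[
s\leq\frac{3q+R(R-1)\delta}{R(R-1)+1}=s_m
\qquad\text{and}\qquad
s\geq\frac{3q+6\delta}{7}=s_2\,.
\]
This gives the first and third cases. If neither hypothesis holds, then
$6\beta<\alpha<R(R-1)\beta$. Hence $\beta>0$, and by (c) the maximum is at
$\sqrt{\alpha/\beta}=K^*$, which lies in $(2,R)$.

\medskip\noindent\emph{Military-like hierarchy.}
Now $\delta=6p/R^2>0$ and $g_+(K)=(K-1)(\delta-s-s/K)$. Both factors are
nondecreasing on $[1,R]$ and the first is nonnegative, so every positive value
of $g_+$ is at most $g_+(R)$. Since $g_+(2)=-g_-(2)$, it follows that
\[
\mu=\max\{g_+(R),\,g_-(2)\}
\]
is nonnegative. It therefore bounds all direct scores, as well as $g_-(1)=0$.
Moreover,
\[
g_+(R)-g_-(2)=R\delta-\frac{2R^2+3R-2}{2R}\,s
=R\delta\Bigl(1-\frac{s}{s_i}\Bigr)\,,
\]
so $\mu=g_+(R)$ for $s\leq s_i$, and $\mu=g_-(2)$ for $s>s_i$. Note that
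$s_i<s_3^i=2\delta$.

For $g_-$ we have $\alpha=3s$ and $\beta=\delta$. If $s\leq s_3^i$, then (b)
applies and the best score is $\mu$, which gives the first two cases. If
$s>s_3^i$, then by (c) $g_-$ is largest at $\sqrt{3s/\delta}=K^{i,*}$, where
it is at least $g_-(2)=\mu$. This point lies in $(2,\sqrt R)$, because
$s_3^i<s\leq s_{\max}<2p/R$. \qed

\subsection{Proof of Proposition \ref{prop:global}}\label{ap:global}

The condition $s\leq s_c$ says that $sk(R-k)\leq p$ for all $1\leq k<R$.

Suppose that it fails for some $k$, and lower by one the planted ranks of
$\C_{k+1},\dots,\C_R$. Each pair from these classes to $\C_1,\dots,\C_k$ costs
one unit less, each pair in $\C_k\times\C_{k+1}$ costs one unit more, and no
other cost changes. The expected agony changes by $n^2(p-sk(R-k))<0$.

Suppose instead that it holds. We use the circulation bound of
\cite{gupte,tatti17}, including its one-line proof. For
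$(u,v)\in\C_i\times\C_j$ set
\[
w_{uv}=\begin{cases}s& j\leq i\,,\\ s\,i(R-i)& j=i+1\,,\\ 0& j>i+1\,,\end{cases}
\]
so that $0\leq w_{uv}\leq c_{uv}$. A node of $\C_i$ has outgoing weight
$ns\,[\,i+i(R-i)\,]$ and incoming weight $ns\,[\,(R-i+1)+(i-1)(R-i+1)\,]$.
Both equal $ns\,i(R-i+1)$. Hence $\sum_{u,v}w_{uv}(r(u)-r(v))=0$ for every
ranking $r$, and
\[
\E[A(G,r)]=\sum_{u,v}c_{uv}\max\{0,\,r(u)-r(v)+1\}
\geq\sum_{u,v}w_{uv}\bigl(r(u)-r(v)+1\bigr)=\sum_{u,v}w_{uv}\,.
\]
For the planted ranking equality holds term by term: both terms are
$s(i-j+1)$ if $j\leq i$, and both vanish if $j>i$. \qed

\end{document}
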